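\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximate Equilibria in Small Probability Games: Beyond Oblivious Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n$-player $m$-action game is a $c$-small probability game if it has a Nash equilibrium in which no probability exceeds $c/m$. Such a game has so many small-support approximate equilibria that one can be found by random sampling. We ask which other games have this many, and whether sampling is the right way to find one. The answers are the following.

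1. For $c\geq 2$, a randomized algorithm with query access to the payoffs finds a Nash $\eps$-equilibrium of a $c$-small probability game in time $\exp(O((n\log c)^2/\eps^2))\cdot m$. For fixed $n,c,\eps$ this is linear in $m$. The best previous bound was $m^{O(n\log c/\eps^2)}$.

2. For fixed $n$, sampling is polynomial on a class of games at every accuracy if and only if the games have small probability approximate equilibria at every accuracy. On every such class, therefore, linear time suffices.

3. For small $\eps$ and large $m$, oblivious algorithms need $m^{\Omega(n\log c/\eps^2)}$ samples. Under the randomized Exponential Time Hypothesis for PPAD, the power 2 of $n\log c$ in our running time cannot be lowered, even for $c=8$.
\end{abstract}

\section{Introduction}

Lipton, Markakis, and Mehta \cite{lmm}, following Alth\"ofer \cite{althofer}, showed that every game has an approximate equilibrium in which each player mixes uniformly over $k$ actions, with $k$ logarithmic in the number of actions $m$. Daskalakis and Papadimitriou \cite{dp} noticed that in a two-player $c$-small probability game a fraction $m^{-O(\log c/\eps^2)}$ of all these profiles are $\eps$-equilibria. Drawing profiles at random is then a polynomial-time approximation scheme. Babichenko \cite{bab} extended the count to $n$ players and obtained the fraction $(nm)^{-O(n^2\log c/\eps^2)}$. Babichenko and Peretz \cite{bp} reduced $n^2$ to $n$, and showed that it is enough for an equilibrium to have nearly maximal entropy. Barman \cite{barman} refined the two-player bound for sparse games. In all these results the degree of the polynomial grows as $\eps$ decreases.

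A related line of work changes the solution concept. Daskalakis, Golowich, Haghtalab, and Shetty \cite{smooth} allow only deviations to strategies with small probabilities, and for fixed parameters they find an approximate equilibrium of this kind in constant time. Such a profile need not be an approximate Nash equilibrium, since a single profitable action is invisible to these deviations. Here all deviations are allowed.

We start from the counting theorem of \cite{bab} and ask two questions about it. Is its converse true? And if approximate equilibria are this abundant, can one be found faster than by waiting to hit it? Our results are as follows.

1. In a $c$-small probability game, $c\geq2$, a randomized algorithm finds an $\eps$-equilibrium in time $\exp(O((n\log c)^2/\eps^2))\cdot m$ (Theorem \ref{th:alg} and Corollary \ref{cor:small}). The game has $nm^n$ payoffs, so for large $m$ the algorithm reads only a small part of it. To our knowledge, even for two players no bound of the form $f(c,\eps)m^{O(1)}$ was known.

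2. The counting theorem has a converse, up to a small loss of accuracy (Theorem \ref{th:conv}). For a fixed number of players this characterizes the classes of games on which sampling is a polynomial-time approximation scheme, and shows that each of them has a linear-time scheme (Corollary \ref{cor:char}).

3. For small $\eps$ and large $m$, the exponent $n\log c/\eps^2$ of \cite{bp} is optimal among oblivious algorithms, up to a constant factor (Theorem \ref{th:obl}). Under the randomized Exponential Time Hypothesis for PPAD, at some constant accuracy no algorithm runs in time $\exp(O((n\log c)^{2-\delta}))m^{O(1)}$ with $\delta>0$ (Theorem \ref{th:eth}).

Section \ref{sec:pre} sets up notation and the update rule on which the algorithm rests. Sections \ref{sec:alg}, \ref{sec:conv}, and \ref{sec:low} prove the three results in turn, and Section \ref{sec:disc} concludes.

\section{Preliminaries}\label{sec:pre}

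There are $n\geq2$ players, each with the action set $[m]=\{1,\dots,m\}$, $m\geq 2$. Put $A=[m]^n$. Player $i$ has a payoff function $u_i:A\to[0,1]$. We identify a mixed profile $x=(x_1,\dots,x_n)$ with the product distribution on $A$, and write $f(\mu)$ for the expectation of a function $f$ under a distribution $\mu$. The $nm$ \emph{regret functions} are
\[
r_{i,b}(a)=u_i(b,a_{-i})-u_i(a)\in[-1,1].
\]
Let $R(x)=\max_{i,b}r_{i,b}(x)$. The profile $x$ is a (Nash) \emph{$\eps$-equilibrium} if $R(x)\leq\eps$.

Entropy $H$ and relative entropy $\KL$ use natural logarithms. The \emph{deficiency} of $x$ is
\[
\dfc(x)=n\ln m-H(x)=\KL(x\|U),
\]
where $U$ is the uniform profile. A profile is \emph{$c$-small} if $x_i(s)\leq c/m$ for all $i,s$. In this case $\dfc(x)\leq n\ln c$. A \emph{$c$-small probability game} is a game with a $c$-small exact equilibrium.

We use the following standard facts. If $|f|\leq 1$, then
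\begin{equation}\label{eq:pinsker}
|f(\mu)-f(\nu)|\leq\sqrt{2\KL(\mu\|\nu)},\qquad |f(x)-f(y)|\leq\sum_j\|x_j-y_j\|_1
\end{equation}
for distributions $\mu,\nu$ and profiles $x,y$. For probability measures $P,P'$ and an event $E$, the data processing inequality gives
\begin{equation}\label{eq:change}
P(E)\ln\frac1{P'(E)}\leq\KL(P\|P')+\ln2.
\end{equation}

\subsection{Finding a profitable deviation}

Algorithms access the game by querying payoffs at pure profiles. In our upper bounds a query costs $n$, and an arithmetic operation or a uniform random number costs 1. After $O(m)$ preprocessing, a mixed strategy can be sampled in constant time \cite{vose}.

\begin{proposition}\label{prop:test}
Given a profile $y$ and $\tau,\beta\in(0,1/2)$, one can compute in time $O(n^2m\tau^{-2}\ln(1/\beta))$ a regret function $r$ and a number $\hat R$ such that, with probability at least $1-\beta$,
\[
r(y)\geq R(y)-\tau\quad\text{and}\quad|\hat R-R(y)|\leq2\tau.
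\]
\end{proposition}

\begin{proof}
Given $K$ bounded random variables, the median elimination algorithm \cite{emm} finds, with probability $1-\beta/2$, one whose mean is within $\tau$ of the largest. It uses $O(K\tau^{-2}\ln(1/\beta))$ samples and operations. Apply it to the variables $r_{i,b}(a)$ with $a\sim y$. Then estimate the selected mean to within $\tau$ from fresh samples, using Hoeffding's inequality.
\end{proof}

\subsection{From a deviation to a better profile}

Suppose that $r(y)$ is large and $x$ is an equilibrium. The multiplicative weights method (see \cite{ahk}) multiplies $y(a)$ by $1-\eta r(a)$, which brings $y$ closer to $x$ in relative entropy. The result, however, is a correlated distribution. The following rule keeps the players independent. It uses one pure profile $a$, which we call a \emph{hint}.

\medskip
\noindent\textbf{Update.} The input is a profile $y$ with full support, a function $r:A\to[-1,1]$, a number $\eta\in(0,1/2]$, and a hint $a\in A$. Draw $z^1,\dots,z^{2n}$ independently from $y$. For every player $j$ and action $s$ put
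\[
\hat w_j(s)=1-\frac{\eta}{2n}\sum_{l=1}^{2n}r(a_{<j},s,z^l_{>j}),\qquad
y'_j(s)=\frac{y_j(s)\hat w_j(s)}{\langle y_j,\hat w_j\rangle}.
\]

Thus player $j$ evaluates $r$ as if the earlier players followed the hint and the later players followed $y$. The update takes time $O(n^3m)$, and $y'$ has full support. The point of the next proposition is that its bound involves neither $n$ nor $m$.

\begin{proposition}\label{prop:step}
Let $x$ be any mixed profile. If the hint is drawn from $x$, independently of the $z^l$, then
\[
\E\KL(x\|y')\leq\KL(x\|y)-\eta\,(r(y)-r(x))+2\eta^2.
\]
\end{proposition}

\begin{proof}
Since all three distributions are products,
\begin{equation}\label{eq:diff}
\KL(x\|y')-\KL(x\|y)=\sum_{j=1}^n\Big(\ln\langle y_j,\hat w_j\rangle-\sum_sx_j(s)\ln\hat w_j(s)\Big).
\end{equation}
For $0\leq j\leq n$ let $W_j(a_{\leq j})=1-\eta\,r(a_{\leq j},y_{>j})$. First fix $a$ and average over the $z^l$. The mean of $\langle y_j,\hat w_j\rangle$ is $W_{j-1}(a_{<j})$, so by concavity
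\[
\E_z\ln\langle y_j,\hat w_j\rangle\leq\ln W_{j-1}(a_{<j}).
\]
The variable $\hat w_j(s)$ has mean $W_j(a_{<j},s)$ and variance at most $\eta^2/(2n)$. It lies in $[1/2,3/2]$, where the second derivative of the logarithm is at least $-4$. By Taylor's theorem,
\[
\E_z\ln\hat w_j(s)\geq\ln W_j(a_{<j},s)-\eta^2/n.
\]
Now average over $a$. The action $a_j$ has law $x_j$ and is independent of $a_{<j}$, so
\[
\E_a\sum_sx_j(s)\ln W_j(a_{<j},s)=\E_a\ln W_j(a_{\leq j}).
\]
The resulting bound on (\ref{eq:diff}) telescopes to
\[
\ln W_0-\E_a\ln W_n(a)+\eta^2=\ln(1-\eta r(y))-\E_a\ln(1-\eta r(a))+\eta^2.
\]
Finally, $-t-t^2\leq\ln(1-t)\leq-t$ for $|t|\leq1/2$.
\end{proof}

\section{Small Probability Games in Linear Time}\label{sec:alg}

\begin{theorem}\label{th:alg}
There is a randomized algorithm that, given $D\geq1$, $\eps\in(0,1]$, and query access to a game, runs in time
\[
\exp\big(O(D^2/\eps^2)\big)\cdot n^3m
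\]
and has the following property. For every $\alpha\geq0$, if the game has an $\alpha$-equilibrium of deficiency at most $D$, then the output is an $(\alpha+\eps)$-equilibrium with probability at least $2/3$.
\end{theorem}

Taking $\alpha=0$ and $D=n\ln c$ gives our first result.

\begin{corollary}\label{cor:small}
For $c\geq2$ and $\eps\in(0,1]$, an $\eps$-equilibrium of an $n$-player $c$-small probability game can be found with probability at least $2/3$ in time $\exp(O((n\ln c)^2/\eps^2))\cdot m$.
\end{corollary}

As in \cite{dp,bab,bp}, the algorithm draws uniform actions and hopes that they behave like a sample from the equilibrium. In those papers the sample is itself the output. It has to withstand all $nm$ deviations, so its size grows like $\log m$. Here the sample only supplies hints, and $O(D/\eps^2)$ hints are enough.

\begin{proof}[Proof of Theorem \ref{th:alg}]
Put $\eta=\eps/8$ and $T=\lceil2D/\eta^2\rceil$. A \emph{run} starts from $y^0=U$. In round $t=0,\dots,T-1$ it applies Proposition \ref{prop:test} to $y^t$, with $\tau=\beta=\eta/3$, to select a regret function $r^t$. It then obtains $y^{t+1}$ by updating $y^t$ with $r^t$ and a fresh hint. Let $E$ be the event that $R(y^t)\leq\alpha+4\eta$ for some $t<T$.

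Let $x$ be an $\alpha$-equilibrium with $\dfc(x)\leq D$. Suppose first that the hints are drawn from $x$, and let $P$ be the law of the run. Put $\Phi_t=\KL(x\|y^t)$. Given the earlier rounds, the expectation of $r^t(y^t)$ is at least $R(y^t)-\tau-2\beta=R(y^t)-\eta$. We always have $r^t(x)\leq\alpha$, and the new hint is independent of $y^t$ and $r^t$. Proposition \ref{prop:step} therefore gives
\[
\E[\Phi_{t+1}\mid\text{earlier rounds}]\leq\Phi_t-\eta\,(R(y^t)-\alpha-3\eta).
\]
Let $\sigma$ be the first $t<T$ with $R(y^t)\leq\alpha+4\eta$, and let $\sigma=T$ if there is none. In each round before $\sigma$ the expected decrease of $\Phi$ is at least $\eta^2$. Hence $0\leq\E\Phi_\sigma\leq D-\eta^2\E\sigma$. By Markov's inequality $P(\sigma=T)\leq1/2$, that is, $P(E)\geq1/2$.

The algorithm draws its hints from $U$. Let $P'$ be the law of such a run. Only the law of the $T$ hints has changed, so $\KL(P\|P')\leq TD$. By (\ref{eq:change}),
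\[
P'(E)\geq\tfrac14e^{-2TD}.
\]
Perform $M=\lceil8e^{2TD}\rceil$ independent runs. With probability at least $1-e^{-2}>5/6$, one of the $MT$ profiles $y^t$, $t<T$, is an $(\alpha+\eps/2)$-equilibrium. Estimate $R$ at each of these profiles by Proposition \ref{prop:test}, with $\tau=\eps/8$ and $\beta=1/(6MT)$, and output the profile with the lowest estimate. With probability at least $5/6$ all estimates are correct to within $\eps/4$. If both events occur, the output is an $(\alpha+\eps)$-equilibrium. The total time is $O(MTn^3m\,\eps^{-2}\ln(MT))$, which is within the stated bound.
\end{proof}

\begin{remark}
Linear dependence on $m$ is necessary, already for $n=c=2$ and $\eps<1/4$. Let $m$ be even and split the actions of player 2 into two halves. Choose at random one half $B$ and an action $b$ of player 1. Player 1 gets 1 on $\{b\}\times B$, and all other payoffs are 0. There is a 2-small equilibrium, in which player 1 is uniform and player 2 is uniform outside $B$. Fix the coins of an algorithm that makes $t$ queries, and let $y$ be its output when all answers are 0. The algorithm fails if none of these queries involves $b$, $y_1(b)\leq1/2$, and $y_2(B)\geq1/2$. This has probability at least $\frac12(1-\frac{t+1}m)$, so success with probability $2/3$ requires $t\geq m/3-1$.
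\end{remark}

\begin{remark}
The result of \cite{dp} concerns well-supported equilibria, in which every action played is an $\eps$-best reply. The usual pruning gives these as well. Take an $\eps^2/(32n)$-equilibrium and estimate the payoff of every action to within $\eps/16$. Each player moves to his apparently best action the mass of all actions that appear worse by more than $\eps/4$. These actions are truly worse by at least $\eps/8$, so he moves mass at most $\eps/(4n)$. Every remaining action is then a $(3\eps/8+\eps/2)$-best reply. For fixed $n,c,\eps$ the total time is $O(m\log m)$.
\end{remark}

\section{Games with Many Approximate Equilibria}\label{sec:conv}

As in \cite{bab}, a \emph{$k$-uniform profile} is given by an ordered list of $k$ actions for every player, who mixes uniformly over his list. Let $\rho(k,\eps)$ be the fraction of these $m^{kn}$ profiles that are $\eps$-equilibria. The sampling algorithm needs $1/\rho(k,\eps)$ samples in expectation. We first recall why low deficiency makes $\rho$ large; the argument is essentially that of \cite{bp}.

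\begin{proposition}\label{prop:count}
Let $x$ be an $\alpha$-equilibrium, let $\delta>0$, and suppose that $\beta:=(8nm/\delta)e^{-\delta^2k/32}<1$. Then
\[
\ln\frac1{\rho(k,\alpha+\delta)}\leq\frac{k\dfc(x)+\ln2}{1-\beta}.
\]
\end{proposition}

\begin{proof}
Let $\hat x$ be the $k$-uniform profile whose lists are sampled from $x$. Babichenko, Barman, and Peretz \cite{bbp} prove that $\Pr(|f(\hat x)-f(x)|>t)\leq(4/t)e^{-t^2k/8}$ for every $f:A\to[0,1]$. Take $f=(1+r_{i,b})/2$ and $t=\delta/2$. By the union bound, $R(\hat x)\leq\alpha+\delta$ with probability at least $1-\beta$. Now apply (\ref{eq:change}) to pass to uniformly random lists.
\end{proof}

The converse holds with almost the same exponent. Its condition on $k$ does not involve $m$.

\begin{theorem}\label{th:conv}
Let $D\geq1$, $\eps\geq0$, $\delta\in(0,1]$, and $k\geq132\,nD/\delta^4$. If $\rho(k,\eps)\geq e^{-kD}$, then the game has an $(\eps+\delta)$-equilibrium of deficiency at most $(1+\delta)D$. It also has an $e^{6D/\delta}$-small $(\eps+2\delta)$-equilibrium.
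\end{theorem}

Put $k_\eps=\lceil128\,\eps^{-2}\ln(32nm/\eps)\rceil$. For this $k$ and $\delta=\eps/2$, Proposition \ref{prop:count} applies with $\beta\leq1/2$.

\begin{corollary}\label{cor:char}
Fix $n$. The following are equivalent for a class of $n$-player games.

(a) For every $\eps\in(0,1]$ there is $K$ such that $\rho(k_\eps,\eps)\geq m^{-K}$ for every game in the class.

(b) For every $\eps\in(0,1]$ there is $c$ such that every game in the class has a $c$-small $\eps$-equilibrium.

If they hold, then for every fixed $\eps$ an $\eps$-equilibrium of a game in the class can be found with probability at least $2/3$ in time $O(m)$.
\end{corollary}

\begin{proof}
A $c$-small $\eps/2$-equilibrium gives $\rho(k_\eps,\eps)\geq\frac14c^{-2nk_\eps}$ by Proposition \ref{prop:count}, so (b) implies (a). Assume (a), with $K\geq1$. Since $k_\eps\geq\ln m$, Theorem \ref{th:conv} applies with $D=K$ and $\delta=\eps$ whenever $\ln m\geq132\,nK/\eps^4$. It gives an $e^{6K/\eps}$-small $3\eps$-equilibrium. In the remaining games $m$ is bounded, and every equilibrium is $m$-small. This proves (b). The last claim is Theorem \ref{th:alg}, with $\eps/2$ in the role of both $\alpha$ and $\eps$.
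\end{proof}

The average of all $k$-uniform $\eps$-equilibria has low deficiency, but it is correlated. We remove the correlation by conditioning on a few entries of the lists. This is the pinning technique of Montanari \cite{montanari} and Raghavendra and Tan \cite{rt}.

\begin{proof}[Proof of Theorem \ref{th:conv}]
Let $Z$ be a uniformly random $k$-uniform $\eps$-equilibrium, written as an $n\times k$ array with columns $Z^1,\dots,Z^k\in A$. Its law is invariant under permutations of any single row. For $0\leq t<k$, let $\nu^t$ be the conditional law of $Z^{t+1}$ given $Z^{\leq t}$, and let $y^t$ be the product of the marginals of $\nu^t$. Put
\[
d_t=n\ln m-\sum_jH(Z_j^{t+1}\mid Z^{\leq t}),\qquad e_t=n\ln m-H(Z^{t+1}\mid Z^{\leq t}).
\]
Then $d_t=\E\dfc(y^t)$ and $e_t-d_t=\E\KL(\nu^t\|y^t)$. For $t\leq k-2$, exchanging entries $t+1$ and $t+2$ of row $j$ shows that
\[
H(Z_j^{t+1}\mid Z^{\leq t},Z^{t+1}_{<j})=H(Z_j^{t+2}\mid Z^{\leq t},Z^{t+1}_{<j})\geq H(Z_j^{t+2}\mid Z^{\leq t+1}).
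\]
Summing over $j$ gives $e_t\leq d_{t+1}$. Together with the chain rule, we have
\[
0\leq d_0\leq e_0\leq d_1\leq\dots\leq e_{k-1},\qquad\sum_{t<k}e_t=\ln\frac1{\rho(k,\eps)}\leq kD.
\]

Let $T=\lceil32D/\delta^3\rceil\leq33D/\delta^3$. Then $T/k\leq\delta/(4n)\leq\delta/8$, so
\[
d_T\leq\frac{kD}{k-T}\leq\frac D{1-\delta/8}.
\]
Since $\sum_{t<T}(e_t-d_t)\leq d_T$, some $t<T$ has $e_t-d_t\leq d_T/T$. For this $t$,
\[
\E\Big[\dfc(y^t)+\frac{\delta T}2\KL(\nu^t\|y^t)\Big]\leq\Big(1+\frac\delta2\Big)d_T\leq(1+\delta)D.
\]
Fix a value of $Z^{\leq t}$ at which the bracket is at most $(1+\delta)D$, and write $y,\nu$ for the corresponding $y^t,\nu^t$. Then $\dfc(y)\leq(1+\delta)D$ and $\KL(\nu\|y)\leq4D/(\delta T)\leq\delta^2/8$.

Let $\tilde x$ be the $(k-t)$-uniform profile given by the last $k-t$ columns of $Z$. Deleting $t$ entries of a list changes a strategy by at most $2t/k$ in $\ell_1$. So by (\ref{eq:pinsker}) we always have $R(\tilde x)\leq\eps+2nt/k\leq\eps+\delta/2$. Given $Z^{\leq t}$, we may shuffle the last $k-t$ entries of each row independently without changing the law of $Z$. Hence $\nu$ is the conditional expectation of the product distribution $\tilde x$. It follows that $r(\nu)\leq\eps+\delta/2$ for every regret function $r$. By (\ref{eq:pinsker}), $R(y)\leq\eps+\delta$. This proves the first claim.

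For the second claim put $C=e^{1+4D/\delta}$. We have $\dfc(y)=\frac1m\sum_{j,s}\phi(my_j(s))$, where $\phi(v)=v\ln v-v+1$. The function $\phi$ is nonnegative, and $\phi(v)\geq4Dv/\delta$ for $v>C$. Since $\dfc(y)\leq2D$, the probabilities $y_j(s)$ that exceed $C/m$ sum, over all players, to at most $\delta/2$. Let every player remove his part of this mass and spread it uniformly over $[m]$. By (\ref{eq:pinsker}), $R$ grows by at most $\delta$. The new profile is $(C+1)$-small, and $C+1\leq e^{6D/\delta}$.
\end{proof}

\section{Lower Bounds}\label{sec:low}

\subsection{Oblivious algorithms}

An \emph{oblivious algorithm} \cite{dp} samples mixed profiles from a distribution that does not depend on the payoffs, until it meets an $\eps$-equilibrium. Daskalakis and Papadimitriou proved a quasi-polynomial lower bound for such algorithms on general games. On small probability games Proposition \ref{prop:count} gives $m^{O(n\ln c/\eps^2)}$ samples for large $m$, and this turns out to be the right order.

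\begin{theorem}\label{th:obl}
There is an absolute constant $\kappa>0$ such that the following holds. Let $n,c\geq2$ be integers, let $0<\eps\leq1/160$, and let $m$ be a sufficiently large multiple of $2c$. For every distribution over mixed profiles there is a $c$-small probability game in which the $\eps$-equilibria have probability at most $m^{-\kappa n\ln c/\eps^2}$.
\end{theorem}

As in \cite{dp}, the proof hides the support of an equilibrium and uses a zero-sum game in the spirit of \cite{althofer} to force a player to spread out.

\begin{proof}
Consider the following random two-player game. Let $S\subset[m]$ be a uniformly random set of size $m/c$, and let $U_S$ be the uniform distribution on it. The \emph{hider} picks $s\in[m]$. The \emph{tester} picks one of $m$ functions $f:[m]\to[-1,1]$. The tester gets $(1+f(s))/2$ and the hider gets $(1-f(s))/2$. Half of the functions are identically zero, and one is the indicator of $[m]\setminus S$. Each of the other $m/2-1$ is $f(s)=\frac12(w(s)-\langle w,U_S\rangle)$, for an independent uniform $w\in\{-1,1\}^m$.

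Every function has $f(U_S)=0$. So $U_S$ and the uniform distribution on the zero functions form a $c$-small equilibrium. Moreover, adding the two players' equilibrium conditions shows that in every $\eps$-equilibrium the hider's strategy $x$ satisfies
\begin{equation}\label{eq:pass}
f(x)\leq4\eps\quad\text{for all of the tester's functions }f.
\end{equation}
Put $\theta=160\eps$ and $k=\lfloor\ln m/(2\theta^2)\rfloor$. We claim that any fixed $x$ satisfies (\ref{eq:pass}) with probability at most $c^{-k/2}$. Let $B$ be a set of $k$ actions with the largest probabilities under $x$.

Suppose that $x(B)\geq1/8$. Fix $S$ and let $v=x-U_S$. For large $m$ we have $\sum_{s\in B}v(s)\geq1/10$. Tilt the law of $w$ by the density $\prod_{s\in B}(1+\theta w(s))$. Under the tilted law $\langle w,v\rangle$ has mean at least $16\eps$. As it never exceeds 2, it exceeds $8\eps$ with probability at least $4\eps$. The density has second moment $(1+\theta^2)^k\leq\sqrt m$. By the Cauchy--Schwarz inequality, a uniform $w$ has $\langle w,v\rangle>8\eps$ with probability at least $16\eps^2/\sqrt m$. Any such $w$ violates (\ref{eq:pass}). So for large $m$, (\ref{eq:pass}) has probability at most $\exp(-5\eps^2\sqrt m)\leq c^{-k/2}$.

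Suppose that $x(B)<1/8$. Then $x(s)\leq1/(8k)$ outside $B$. Condition (\ref{eq:pass}) implies $x(S)\geq1-4\eps$, and hence $X:=8k\,x(S\setminus B)\geq6k$. The variable $X$ is the sum of a sample without replacement from numbers in $[0,1]$, and $\E X\leq8k/c$. Its exponential moments are at most those of the sample with replacement \cite[Theorem 4]{hoeffding}, so $\E e^{\lambda X}\leq\exp((e^\lambda-1)8k/c)$ for $\lambda\geq 0$. Taking $e^\lambda=3c/4$ gives
\[
\Pr(X\geq6k)\leq\exp\Big(-6k\Big[\ln\frac{3c}4-1+\frac4{3c}\Big]\Big)\leq c^{-k/2}.
\]
In the last step, the bracket minus $\frac1{10}\ln c$ is positive at $c=2$ and increasing for $c\geq2$. This proves the claim.

For $n$ players, let $\lfloor n/2\rfloor$ pairs play independent copies of this random game, and give any remaining player a constant payoff. A fixed profile is an $\eps$-equilibrium with probability at most $c^{-k\lfloor n/2\rfloor/2}\leq m^{-\kappa n\ln c/\eps^2}$. Averaging over the given distribution of profiles, some realization of the game is as required.
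\end{proof}

\subsection{General algorithms}

In this subsection algorithms are bounded-error randomized algorithms in the usual bit model. We assume the following consequence of the randomized form of the Exponential Time Hypothesis for PPAD \cite{bpr,rub}.

\medskip
\noindent\textbf{(H)} For no $\delta>0$ can instances of size $N$ of the PPAD-complete problem \textsc{EndOfALine} be solved in time $2^{O(N^{1-\delta})}$.

\begin{theorem}\label{th:eth}
There is a constant $\eps_0>0$ such that, under (H), for no $\delta>0$ is there an algorithm that finds an $\eps_0$-equilibrium of every $c$-small probability game in time $\exp(O((n\ln c)^{2-\delta}))\,m^{O(1)}$. This holds even if the algorithm only has to handle $c=8$.
\end{theorem}

For $n=2$ and $c=m$ the small probability condition is empty, and the bound is Rubinstein's theorem \cite{rub}. What is new is the dependence on $n$. We use two known reductions.

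\medskip
(R1) \cite{rub} There is a constant $\eps_1>0$ such that an \textsc{EndOfALine} instance of size $N$ can be turned into a two-player game $G$ with $2^{N^{1/2+o(1)}}$ actions, from any $\eps_1$-equilibrium of which a solution can be recovered. Both steps take time $2^{N^{1/2+o(1)}}$.

(R2) \cite{bs,dinur} There are constants $d$ and $\gamma\in(0,1)$ such that a circuit of size $N$ can be turned in polynomial time into a bipartite graph with a constraint on every edge. The graph has $L\leq N^{1+o(1)}$ edges and degrees between 1 and $d$, and the vertices take labels in $[8]$. If the circuit is satisfiable, some labeling satisfies all constraints. Otherwise every labeling violates at least $\gamma L$ of them.\footnote{This is the quasi-linear PCP theorem, written for the clause--variable graph of a 3CNF formula in which every variable occurs a bounded number of times.}
\medskip

We combine the two in a game with a judge. If the judge is shown a good labeling, he can stay idle, and the equilibrium has small probabilities. Otherwise he forces two other players to play $G$. The labeling is checked by a birthday argument, as in \cite{aim,bpr}. Partitions like the one below are used in \cite{bpr,golowich}.

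\begin{proof}[Proof of Theorem \ref{th:eth}]
Take a game $G$ from (R1) and a constraint graph from (R2), for a circuit of size $O(N)$. Let $Q$ be the power of two with $4L\leq Q^2<16L$. Choose any factorization $Q=hq$ into positive integers. We build a game with $n=2h+3$ and $c=8^q$, so that $n\ln c=\Theta(Q)$. The choice $q=1$ gives $c=8$.

\emph{Groups.} We split each side of the graph into $hQ$ groups, possibly empty, of at most $q$ vertices, so that at most $3d^2$ edges join any two groups. Split the left side arbitrarily. Insert the right vertices one at a time. Avoid the full groups, of which there are at most $L/q\leq hQ/4$. Avoid also the groups that already have at least $2d^2$ edges to some left group adjacent to the new vertex. There are at most $d\cdot qd/(2d^2)\leq hQ/2$ of these. So a group is always available.

\emph{The game.} There are $2h$ \emph{provers}, each owning $Q$ groups from one side. A prover announces one of his groups and a vector in $[8]^q$, which labels its vertices. His payoff is 0. The \emph{judge} gets $(1+g)/2$, where his gain $g$ depends on which of the following actions he takes.
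\begin{itemize}
\item He may \emph{pass}. Then $g=0$.
\item He may test the labels. Then $g=1$ if the announced labels violate a constraint between two announced groups, and $g=0$ otherwise.
\item He may test a prover $j$ on a set $B$ of that prover's groups. Then $g=\mathbf 1[j\text{ announces a group in }B]-|B|/Q$.
\end{itemize}
The last two players have the actions of $G$. They get 0 if the judge passes, and their payoffs in $G$ otherwise. Duplicate actions so that everybody has $m$ of them, all actions of a prover have equally many copies, and half of the judge's actions are passes. A power of two $m\leq2^{N^{1/2+o(1)}}$ suffices, and a payoff can be computed in time $2^{N^{1/2+o(1)}}$.

\emph{If the circuit is satisfiable, this is a $c$-small probability game.} Fix a satisfying labeling, and for each group one vector that agrees with it. Every prover announces a uniformly random group with its vector, using all copies equally. Each action that he plays has probability $8^q/m$. All tests have expected gain 0. The judge mixes uniformly over the passes, and the last two players mix uniformly. This is a $c$-small equilibrium.

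\emph{If the circuit is unsatisfiable, every $2\eps_0$-equilibrium contains an $\eps_1$-equilibrium of $G$.} Here we put $\mu_0=\gamma/(384d^2)$ and
\[
\eps_0=\min\Big\{\frac{\eps_1}4,\ \frac{\gamma}{1024\,d},\ \frac{\mu_0}{9(d+2)}\Big\}.
\]
If the judge passes with probability at most $1/2$, then the last two players play a $4\eps_0$-equilibrium of $G$, as required. Suppose that he passes with larger probability. Then every test has expected gain at most $8\eps_0$. We derive a contradiction.

Put $\pi=1/(2Q)$, and call a group \emph{heavy} if it is announced with probability at least $\pi$. Testing a prover on his set of heavy groups shows that he has at most $16\eps_0Q$ other groups. So the number of edges that touch a group that is not heavy is at most
\[
2h\cdot16\eps_0Q\cdot qd\leq512\,\eps_0dL\leq\gamma L/2.
\]

Generate the provers' actions in two stages. First draw a vector for every group, independently, from its conditional law given that the group is announced (arbitrarily if it never is). Then draw the announced groups. Fix any outcome of the first stage; it labels the whole graph. Let $F$ be the set of pairs of heavy groups joined by a violated constraint. Then $|F|\geq\gamma L/(6d^2)$, and each group is in at most $qd$ pairs of $F$.

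When a heavy group of probability $p$ is announced, mark it with probability $\pi/p$, independently. Any $t$ distinct heavy groups are then all marked with probability $\pi^t$ if their owners are distinct, and with probability 0 otherwise. Let $X$ count the pairs in $F$ with both groups marked. The two groups of a pair lie on different sides, so
\[
\mu:=\E X=|F|\pi^2\geq\mu_0,\qquad\E X^2\leq\mu+2qd|F|\pi^3+\mu^2\leq\mu(1+d+\mu).
\]
Hence
\[
\Pr(X>0)\geq\frac{\mu^2}{\E X^2}\geq\frac{\mu}{1+d+\mu}\geq\frac{\mu_0}{d+2}>8\eps_0.
\]
This holds for every outcome of the first stage. So the test of the labels has expected gain above $8\eps_0$, a contradiction.

\emph{Solving \textsc{EndOfALine}.} Suppose that an algorithm as in the theorem exists, where we may take $\delta<1$. Given an instance of size $N$, build $G$. For a string $\xi$, consider the circuit of size $O(N)$ that accepts the solutions beginning with $\xi$, and build the game above from it. Run the algorithm on this game $O(\log N)$ times, stopping each run at its time bound.

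If some output contains an $\eps_1$-equilibrium of $G$, we solve the instance by (R1). Otherwise we estimate $R$ at each output to within $\eps_0/3$ by Proposition \ref{prop:test}, and declare the circuit satisfiable if some estimate is at most $3\eps_0/2$. If the circuit is satisfiable, then with high probability some output is an $\eps_0$-equilibrium. If it is not, then none of these outputs is a $2\eps_0$-equilibrium. So, with error probability at most $1/(3N)$, we either solve the instance or learn whether $\xi$ extends to a solution. At most $N$ such steps find a solution bit by bit. Since $n\ln c$ and $\ln m$ are at most $N^{1/2+o(1)}$, the total time is $2^{N^{1-\delta/2+o(1)}}$. This contradicts (H).
\end{proof}

The factorization $Q=hq$ was arbitrary. The same proof therefore applies when $n$ and $\log c$ grow together, for instance when they are of the same order.

\section{Discussion}\label{sec:disc}

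One quantity, the deficiency $D$ of an approximate equilibrium, controls both the number of small-support approximate equilibria and the time we need to find one. At constant accuracy, sampling takes time $\exp(O(D\log(nm)))$, while Theorem \ref{th:alg} takes time $\exp(O(D^2))n^3m$. The games of Theorem \ref{th:eth} lie near the point $D\approx\log m$ where the two bounds meet. In this sense the $n^2$ in the exponent of \cite{bab}, which \cite{bp} removed, returns under (H) as the price of a polynomial in $m$ of fixed degree.

The uniform profile plays no special role in Theorem \ref{th:alg}. If the runs start from any profile $p$ with full support and draw their hints from $p$, the proof works with $\KL(x\|p)$ in place of $\dfc(x)$. So for fixed $\eps$, a prediction within bounded relative entropy of an equilibrium can be corrected to an $\eps$-equilibrium in time $O(n^3m)$.

Theorem \ref{th:conv} needs $k$ to grow linearly with $n$, because its proof deletes entries from all $n$ lists. This is harmless for a fixed number of players. In Proposition \ref{prop:count}, however, $k$ is only logarithmic in $n$.

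\textbf{Open problem:} Does the conclusion of Theorem \ref{th:conv} hold for all $k$ above a threshold that depends only on $D$ and $\delta$?

\end{document}
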